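\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Nearest}{Nearest}

\begin{document}

\title{Spherical Triangle Algorithm: The $O(1/\varepsilon)$ Bound from One Extra Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spherical Convex Hull Membership (Spherical-CHM) asks whether the origin is a convex combination of a finite set $S$ of unit vectors. The Spherical Triangle Algorithm (Spherical-TA) finds a point of $\conv(S)$ of norm at most $\varepsilon$, or a separating hyperplane, in $O(1/\varepsilon^2)$ iterations. Kalantari and Zhang proved, by a two-phase analysis, that $O(1/\varepsilon)$ iterations suffice when each pivot is at distance at least $\sqrt{1+\varepsilon}$ from the current iterate. We show that this theorem needs no convergence analysis of its own. The map $x\mapsto (x,\sqrt{\varepsilon})/\sqrt{1+\varepsilon}$ turns such a run into an ordinary run with tolerance $\sqrt{\varepsilon}$, so the second bound is an instance of the first. The first follows by expanding one square. The proof is self-contained and gives the explicit bounds $4/\varepsilon^2$ and $4/\varepsilon$. The constant in the latter is optimal.
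\end{abstract}

\section{Introduction}

For a finite set $S=\{v_1,\dots,v_n\}\subset\mathbb{R}^m$ and a query point $p\in\mathbb{R}^m$, the \emph{Convex Hull Membership} problem (CHM) is to decide whether $p\in\conv(S)$. It is a form of linear programming feasibility, and it is the basic query in computing the vertices of a convex hull. Translating and rescaling the points reduces it to \emph{Spherical-CHM}, in which $p=0$ and every $v_i$ is a unit vector.

Large instances are often solved approximately, by moving a point of $\conv(S)$ toward one input point at a time. The methods of Frank and Wolfe \cite{FW} and Gilbert \cite{Gilbert} are of this kind; see Clarkson \cite{Clarkson} and Jaggi \cite{Jaggi} for their analysis. So is Kalantari's \emph{Triangle Algorithm} (TA) \cite{K15}, which may move toward any \emph{pivot}, an input point that is at least as far from the iterate as from $p$. It reaches relative error $\varepsilon$, or finds a separating hyperplane, in $O(1/\varepsilon^2)$ iterations. Filippozzi, Gon\c{c}alves and Santos \cite{FGS} interpret the TA as an inexact Frank--Wolfe method.

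The main theorem of Kalantari and Zhang \cite{KZ} concerns the TA on Spherical-CHM, called the \emph{Spherical-TA}. It says that $O(1/\varepsilon)$ iterations suffice if each iterate $p'$ moves toward a pivot $v$ with $\|p'-v\|\ge\sqrt{1+\varepsilon}$. Their proof (we refer to the arXiv text) has two phases. First, a comparison with a right triangle and a majorizing sequence show that the norm falls to $\sqrt{\varepsilon}$ in $O(1/\varepsilon)$ iterations. Then a second construction, with an auxiliary circle, shows that every later iteration lowers the squared norm by $\Omega(\varepsilon^2)$. Kalantari \cite{K26} recently gave a short proof of the first-phase estimate. He also restates the theorem with threshold $\sqrt{1+\varepsilon/M}$ and bound $O(M/\varepsilon)$, for $M\ge1$, and proves an $O(1/\varepsilon)$ bound under a different, averaged hypothesis.

When the farthest pivot is always chosen, the theorem can also be deduced from bounds on the Frank--Wolfe duality gap. Their proofs either follow the primal rate with a second argument \cite{Clarkson,Jaggi}, or carry a dual bound along with the iterates \cite{Pena,MRP}.

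The contribution of this article is a reduction that makes these further arguments unnecessary. Append the coordinate $\sqrt{\varepsilon}$ to every point and divide by $\sqrt{1+\varepsilon}$. The condition $\|p'-v\|\ge\sqrt{1+\varepsilon}$ then becomes the definition of a pivot, and the tolerance $\varepsilon$ becomes $\sqrt{\varepsilon}$. All that remains is the unconditional bound, which we prove in a few lines.

We have not found this reduction in the literature, but its ingredients are old. The recurrence behind the unconditional bound is the standard Frank--Wolfe one \cite{FW,Clarkson}, and a similar recurrence drives the coreset bound of B\u{a}doiu and Clarkson \cite{BC}. Adding coordinates to create a margin is familiar from the analysis of the perceptron by Freund and Schapire \cite{FS}. In the original coordinates, our argument corresponds to the primal-dual recurrence of \cite{Pena,MRP} with the constant $-\varepsilon$ in place of the dual bound.

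Section 2 fixes the terminology, and Section 3 recalls the passage from CHM to Spherical-CHM. Section 4 proves the $O(1/\varepsilon^2)$ bound, and Section 5 deduces the $O(1/\varepsilon)$ bound. These two sections contain the whole proof of the main theorem. Section 6 gives two examples showing that the statement is sharp.

\section{A Review of the Triangle Algorithm, Pivots and Witnesses}

The terminology is that of \cite{K15}. Throughout, $\varepsilon\in(0,1)$ and norms are Euclidean. Put $R=\max_i\|v_i-p\|$. A point $p'\in\conv(S)$ is an \emph{$\varepsilon$-approximate solution} if $\|p'-p\|\le\varepsilon R$.

\begin{definition}
Let $p'\in\conv(S)$. A point $v\in S$ is a \emph{pivot} at $p'$ if $\|p'-v\|\ge\|p-v\|$, and a \emph{strict pivot} if $(p'-p)^T(v-p)\le0$. If there is no pivot at $p'$, then $p'$ is a \emph{witness}.
\end{definition}

A strict pivot is a pivot, since it satisfies
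\begin{equation}\label{strict}
\|p'-v\|^2\ge\|p'-p\|^2+\|p-v\|^2 .
\end{equation}
A witness $p'$ certifies that $p\notin\conv(S)$: the points strictly closer to $p'$ than to $p$ form an open half-space that contains $S$ and excludes $p$.

We write $\Nearest(p;p'v)$ for the point of the segment $p'v$ closest to $p$. An \emph{iteration} of the TA chooses a pivot $v$ at $p'$ and replaces $p'$ by this point.

\section{Reduction of CHM to Spherical-CHM}

The following equivalence is due to \cite{KZ}; see also \cite{K26}. We include it, with essentially the same proof, so that the bounds below can be applied to a general CHM.

\begin{prop}\label{equiv}
Suppose $p\notin S$. Let $r_i=\|v_i-p\|$, $u_i=(v_i-p)/r_i$ and $S_0=\{u_1,\dots,u_n\}$.

(i) $p\in\conv(S)$ if and only if $0\in\conv(S_0)$.

(ii) Let $q=\sum_i\alpha_iu_i$ be a convex combination with $\|q\|\le\varepsilon$. Put $c=\sum_i\alpha_i/r_i$ and $\beta_i=\alpha_i/(cr_i)$. Then $\sum_i\beta_iv_i$ is an $\varepsilon$-approximate solution for $S$ and $p$.

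(iii) Suppose $q^Tu_i>0$ for all $i$, as holds when $q$ is a witness for $S_0$ and $0$. Put $h=\min_iq^T(v_i-p)$. Then the hyperplane $q^T(x-p)=h/2$ strictly separates $p$ from $\conv(S)$.
\end{prop}

\begin{proof}
(i): Each condition says that $0$ is a nonnegative combination of the vectors $v_i-p$ with coefficients not all zero.

(ii): The $\beta_i$ are nonnegative and sum to one, $\sum_i\beta_iv_i-p=q/c$, and $c\ge1/R$.

(iii): We have $h=\min_ir_i\,q^Tu_i>0$. The function $q^T(x-p)$ vanishes at $p$ and is at least $h$ on $\conv(S)$.
\end{proof}

\section{Spherical-TA and its Complexity for Arbitrary Pivots}

In the rest of the article $p=0$ and $S$ consists of unit vectors. Thus every $p'\in\conv(S)$ has $\|p'\|\le1$, and $v\in S$ is a pivot at $p'$ exactly when $\|p'-v\|\ge1$.

\subsection{Description of the Algorithm}

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Spherical-TA} $(S,\varepsilon)$\\[3pt]
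\textbf{Step 1.} Choose $p_0\in\conv(S)$ and set $k=0$.\\
\textbf{Step 2.} If $\|p_k\|\le\varepsilon$ or $p_k$ is a witness, return $p_k$.\\
\textbf{Step 3.} Choose a pivot $w_k\in S$ at $p_k$ and set $p_{k+1}=\Nearest(0;p_kw_k)$.\\
\textbf{Step 4.} Increase $k$ by one and go to Step 2.}}
\end{center}

The version in \cite{KZ} starts at $v_1$, uses only strict pivots, and stops as soon as there is none. In that case Proposition \ref{equiv}(iii) gives a separating hyperplane. Each of its runs is an initial part of a run of the algorithm above, so our bounds apply to it. We allow all pivots because the reduction in Section 5 need not preserve strictness.

\begin{thm}\label{basic}
In every dimension and for every choice of pivots, Spherical-TA stops after fewer than $4/\varepsilon^2$ iterations.
\end{thm}

\begin{proof}
Put $a_k=\|p_k\|^2\le1$. Since $\|w_k\|=1$ and $\|p_k-w_k\|\ge1$, every $t\in[0,1]$ satisfies
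\begin{equation}\label{square}
a_{k+1}\le\|(1-t)p_k+tw_k\|^2=(1-t)a_k+t-t(1-t)\|p_k-w_k\|^2\le(1-t)a_k+t^2 .
\end{equation}
Taking $t=a_k/2$ gives $a_k-a_{k+1}\ge a_k^2/4\ge a_ka_{k+1}/4$. Hence $1/a_{k+1}\ge1/a_k+1/4$ whenever $a_{k+1}>0$. If an $N$-th iteration is performed, then $a_0,\dots,a_{N-1}$ all exceed $\varepsilon^2$, and so
\[
\frac1{\varepsilon^2}>\frac1{a_{N-1}}\ge1+\frac{N-1}4>\frac N4 . \qedhere
\]
\end{proof}

\section{Improved Complexity of Spherical-TA by Lifting}

\begin{definition}
Let $\eta>0$ and $p'\in\conv(S)$. A point $v\in S$ is an \emph{$\eta$-pivot} at $p'$ if $\|p'-v\|\ge\sqrt{1+\eta}$. Following \cite{KZ}, an iterate that is not a witness and has norm greater than $\varepsilon$ has the \emph{$\varepsilon$-property} if it has an $\varepsilon$-pivot.
\end{definition}

The main theorem of \cite{KZ} is the case $\eta=\varepsilon$ of the next statement. The case $\eta=\varepsilon/M$ is the form quoted in \cite[Section 3.1]{K26}.

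\begin{thm}\label{main}
Let $0<\eta\le\varepsilon$. If Spherical-TA uses an $\eta$-pivot in every iteration, then after fewer than $4/\eta$ iterations it returns a witness or a point of $\conv(S)$ of norm at most $\varepsilon$.
\end{thm}

\begin{proof}
The affine map $L:\mathbb{R}^m\to\mathbb{R}^{m+1}$ given by $L(x)=(x,\sqrt{\eta})/\sqrt{1+\eta}$ satisfies
\[
\|L(x)\|^2=\frac{\|x\|^2+\eta}{1+\eta},\qquad
\|L(x)-L(y)\|=\frac{\|x-y\|}{\sqrt{1+\eta}} .
\]
By the first identity, $L$ sends unit vectors to unit vectors, and it sends the point of least norm on a segment to the point of least norm on the image segment. The same identity shows that $\|x\|>\varepsilon$ implies $\|L(x)\|^2>(\eta^2+\eta)/(1+\eta)=\eta$. By the second identity, $L$ sends $\eta$-pivots to pivots.

Thus $L$ maps the successive iterations of the given run to successive iterations of Spherical-TA on $L(S)$ with tolerance $\sqrt{\eta}$. By Theorem \ref{basic} there are fewer than $4/\eta$ of them.
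\end{proof}

\begin{remark}
The proof in \cite{KZ} allows any strict pivot while $\|p_k\|>\sqrt{\varepsilon}$, and afterwards uses the pivot supplied by the $\varepsilon$-property. By (\ref{strict}), the strict pivots of the first phase are $\varepsilon$-pivots automatically. Hence Theorem \ref{main} covers every run covered there.
\end{remark}

\begin{remark}
A point of $S$ farthest from $p_k$ minimizes $p_k^Tv$ and can be found in $O(mn)$ operations. It is an $\varepsilon$-pivot if any point is, and a strict pivot if any point is. With this choice, the $\varepsilon$-property at the nonterminal iterates is enough for termination in fewer than $4/\varepsilon$ iterations.
\end{remark}

\section{Sharpness of the Improved Complexity}

Theorem \ref{main} requires the $\varepsilon$-pivot to be used. This requirement is implicit in the proof in \cite{KZ} and explicit in \cite{K26}. The first example shows that it cannot be dropped. It adds one point to the usual simplex example for sparse approximation \cite{Clarkson,Jaggi}.

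\begin{prop}
There is a run of Spherical-TA with strict pivots in which every nonterminal iterate has the $\varepsilon$-property and which takes $\lceil1/\varepsilon^2\rceil-1$ iterations.
\end{prop}

\begin{proof}
Let $m=\lceil1/\varepsilon^2\rceil$ and $S=\{e_1,\dots,e_m,u\}$, where the $e_i$ are the standard basis vectors and $u=-(e_1+\dots+e_m)/\sqrt m$. Start at $e_1$ and use $e_2,\dots,e_m$ in turn. Each is orthogonal to the current iterate, so it is a strict pivot, and $p_k=(e_1+\dots+e_{k+1})/(k+1)$. The squared norm $1/(k+1)$ is at most $\varepsilon^2$ for the first time when $k=m-1$. Since $m<4/\varepsilon^2$, every iterate satisfies
\[
\|p_k-u\|^2=1+\|p_k\|^2+2/\sqrt m>1+\varepsilon . \qedhere
\]
\end{proof}

The second example shows that the constant $4$ in Theorem \ref{main} cannot be lowered.

\begin{prop}
There is a run of Spherical-TA in the plane that uses only $\varepsilon$-pivots and takes at least $4/\varepsilon-4-\ln(1+2/\varepsilon)$ iterations.
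\end{prop}

\begin{proof}
Start at a unit vector $p_0$. The distances from $p_k$ to the points of the unit circle fill the interval $[1-\|p_k\|,1+\|p_k\|]$. So while $\|p_k\|>\varepsilon$, we can choose a unit vector $w_k$ with $\|p_k-w_k\|=\sqrt{1+\varepsilon}$ and put $p_{k+1}=\Nearest(0;p_kw_k)$. Let $S$ consist of $p_0$ and the $w_k$.

Take $\eta=\varepsilon$ and $b_k=\|L(p_k)\|^2>0$. For the lifted points the last inequality in (\ref{square}) is an equality, so $b_0=1$ and $b_{k+1}=b_k-b_k^2/4$. As before, $b_k\le4/(k+4)$. The construction therefore ends after $N<4/\varepsilon$ steps with $b_N\le\varepsilon$; in particular $S$ is finite. For $k<N$,
\[
\frac4{b_{k+1}}-\frac4{b_k}=\frac4{4-b_k}\le1+\frac1{k+3}.
\]
Summing gives $4/\varepsilon-4\le N+\ln(1+N/2)\le N+\ln(1+2/\varepsilon)$.
\end{proof}

\section{Concluding Remarks}

The two complexity bounds for the Spherical-TA are one bound applied in dimensions $m$ and $m+1$. The lifting also explains the threshold $\sqrt{1+\varepsilon}$: a nonterminal iterate has the $\varepsilon$-property exactly when its lift is not a witness. The extra coordinate appears only in the proof, so the algorithm and its cost per iteration are unchanged. The $O(1/\varepsilon)$ bound remains conditional, as it must, since without such a hypothesis even farthest pivots can require $\Omega(1/\varepsilon^2)$ iterations \cite[Section 2.1]{K26}.

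\end{document}
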